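# How well can a multistage stochastic problem be approximated on forests and linear matroids?

Claude

*Autonomous unpublished manuscript*

## Abstract

Letournel, Lisser and Schulz showed that the rank inequalities of the two stage stochastic maximum weight forest problem are totally dual integral for two scenarios but not in general for three. They named approximation as the next question. We answer this question, up to absolute constant factors, for $T$ stages and an explicitly given scenario tree.

For forests, the worst integrality gap is $\Theta(\sqrt T)$. A deterministic polynomial algorithm achieves this order, and approximation within $\Omega(\sqrt T)$ is NP-hard for every large fixed $T$. For matroids represented over a fixed finite field, the same three statements hold with $T/\log T$ in place of $\sqrt T$ and with a randomized algorithm. The results concern growth in $T$ and do not improve the known ratio for two stages.

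## 1 Introduction, notation and generalities

### 1.1 Introduction

Let a matroid with rank function $r$ be given on a set $E$ of $m$ elements, partitioned into stages $E_1,\dots,E_T$. In the forest problem, $E$ is the edge set of a loopless graph and the independent sets are the forests. We write $[n]=\{1,\dots,n\}$. By Edmonds [4], the convex hull of the independent sets is

$$P(r)=\{x\in\mathbb R_+^E:\ x(S)\le r(S)\ \ \forall S\subseteq E\}.$$

Uncertainty is described by a rooted tree with $T$ levels, which is part of the input. Its $K$ leaves are the scenarios. A node $\nu$ of level $t$ is reached with probability $\pi_\nu$ and reveals weights $c_{\nu,e}\ge0$ for $e\in E_t$. At this node we choose a subset of $E_t$ irrevocably. For a scenario $k$, let $x^k\in\mathbb R^E$ collect the variables $x_{\nu,e}$ on the path from the root to $k$. The problem is

$$z_{IP}=\max\Big\{\sum_{\nu}\pi_\nu\sum_e c_{\nu,e}\,x_{\nu,e}\ :\ x^k\in P(r)\cap\{0,1\}^E\ \ \forall k\in[K]\Big\}.\tag{1}$$

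A feasible solution of (1) is a *policy*. Dropping integrality gives a linear program of value $z_{LP}$, which is solvable in polynomial time by separation. The *integrality gap* is $z_{LP}/z_{IP}$.

For forests and $T=2$, this is the system of Letournel, Lisser and Schulz [13]. They prove that there is no gap when $K=2$ and give an instance with a gap when $K=3$. Escoffier, Gourvès, Monnot and Spanjaard [5] prove that the two stage maximum spanning tree problem is APX-complete, and obtain a fraction $K/(2K-1)$ of the optimum. Two stage minimization is treated in [3]. The multistage problem of [9], where a base is repeatedly modified at a cost, is a different problem.

With $T$ stages, one can run the greedy algorithm in the most profitable stage and choose nothing in the others. This gives at least $z_{LP}/T$. To our knowledge, no ratio $o(T)$ was known for (1), even for forests, and neither was any hardness factor growing with $T$.

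Several earlier ideas enter our proofs.

- Rounding along a scenario tree is a form of online rounding. Naor, Srinivasan and Wajc [14] study it for uniform matroids and matchings. Their lower bound, like ours, uses the fact that many events cannot all be strongly negatively correlated.
- Repeatedly discarding most of the vertices, as we do in Section 5, resembles the survival game of Kierstead and Konjevod [12].
- The subspace invariant of Section 3 comes from work on the secretary problem for linear matroids [1, 2]. Our flag adapts the chain decomposition of Feldman, Svensson and Zenklusen [8].
- Section 4 adapts Feige's coverage reduction [6] and the use of color symmetry by Feige, Halldórsson, Kortsarz and Srinivasan [7].

### 1.2 Results

**Theorem 1.1.** *For the forest problem the following statements hold.*

*(a) A deterministic polynomial algorithm finds a policy of value at least $z_{LP}/(22\sqrt h)$, where $h=\min\{T,\,1+\log_2K\}$.*

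*(b) For every $T\ge2$, some instance with $K\le T^{2T}$ has gap at least $\sqrt T/5$.*

*(c) For every fixed $T\ge26$, it is NP-hard to distinguish $z_{IP}\ge T$ from $z_{IP}\le5\sqrt T$, even on simple bipartite graphs.*

**Theorem 1.2.** *There is an absolute constant $C$ such that the following statements hold for $T\ge 2$ and matroids given by a matrix over any fixed finite field.*

*(a) A randomized polynomial algorithm finds a policy of expected value at least $z_{LP}\ln T/(CT)$.*

*(b) Some instance has gap at least $T/(C\ln T)$.*

*(c) For every fixed $T>C\ln T$, it is NP-hard to distinguish $z_{IP}\ge T$ from $z_{IP}\le C\ln T$.*

Both algorithms are polynomial when $T$ is part of the input. Unless P = NP, no polynomially solvable relaxation has a gap of smaller order in $T$ than the rank inequalities, for either class. The two classes need different ratios, although the greedy algorithm solves both in the deterministic case.

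Sections 2 and 3 contain the algorithms. Section 4 constructs the random sets used in all the lower bounds, and Section 5 turns them into instances.

## 2 The case of forests

Fix an optimal solution $x$ of the relaxation. Number the edges $e_1,\dots,e_m$ in order of stage, and call the decision on $e_i$ *step $i$*. When a scenario is fixed, we write $x_e$ for the value of $e$ in that scenario.

### 2.1 Orientations that rarely change

**Lemma 2.1.** *One can compute in polynomial time orientations $O_i$ of $\{e_1,\dots,e_i\}$, depending only on $i$ and the current node, such that in every scenario:*

*(a) the edges leaving any vertex in $O_i$ have total $x$-value at most $2$;*

*(b) the steps split into at most $h$ intervals, within each of which no edge changes direction.*

*Proof.* Fix a scenario $k$. Every nonempty vertex set $U$ spans $x^k$-value at most $|U|-1$, so some vertex has weighted degree at most $2$ inside $U$. Remove such vertices one at a time, directing their remaining edges away from them. This gives an orientation $O^k$ with out-values at most $2$ under $x^k$.

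At each internal node, designate a child with the largest number of leaves below it. Let $k(\nu)$ be the leaf reached from $\nu$ through designated children. If step $i$ takes place at $\nu$, let $O_i$ be the restriction of $O^{k(\nu)}$. The true scenario and $k(\nu)$ give the same values to $e_1,\dots,e_i$, which proves (a).

The leaf $k(\nu)$ changes only when we pass to a child that is not designated. Such a move at least halves the number of remaining leaves. It therefore happens at most $\min\{T-1,\log_2K\}$ times. □

### 2.2 The status of a vertex

Let $F_i$ be the set of edges accepted up to step $i$. A two-edge path $u,v,w$ is *marked from $u$* at step $i$ if a single orientation $O_j$ with $j\le i$ directs it as $u\to v\to w$. Marks are permanent.

**Definition 2.2.** *A vertex $u$ is blocked at step $i$ if $F_{i-1}$ contains one of the following:*

- *(B1) an edge that leaves $u$ in $O_i$;*
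- *(B2) a two-edge path marked from $u$;*
- *(B3) a two-edge path $u,v,w$ whose first edge leaves $u$ in some $O_j$ with $j\le i$, and whose second edge leaves $v$ in $O_i$.*

**Lemma 2.3.** *If edges are accepted only when both ends are unblocked, then every $F_i$ is a forest.*

*Proof.* We show by induction that $F_i$ is a forest in which every path with at least two edges has one of two properties:

- (P1) it has exactly two edges, and each has been directed toward the middle vertex at some step $j\le i$;
- (P2) at one of its ends, it begins with a two-edge path marked from that end.

Both properties persist over time. Assume the statement for $F_{i-1}$, and let $w$ be unblocked at step $i$.

*Claim.* Every path of $F_{i-1}$ from a vertex $a\ne w$ to $w$ either is a single edge directed $a\to w$ in $O_i$, or begins with a two-edge path marked from $a$.

For a single edge, this follows from (B1). If the path has (P2), then (B2) excludes a mark from $w$, so the mark is from $a$. Otherwise the path is $a,y,w$ and has (P1). By (B1), $O_i$ contains $y\to w$. This edge once left $w$, so (B3) forces $a\to y$ in $O_i$. The path is thus marked from $a$, and the claim follows.

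In particular, all other vertices of the component of $w$ are blocked. An accepted edge therefore creates no cycle.

Let the accepted edge $e_i$ be directed $w\to v$ in $O_i$. A new path consists of a path $Q$ ending at $w$, the edge $e_i$, and a path $Q'$ ending at $v$. The claim applies to both $Q$ and $Q'$.

- If $Q$ or $Q'$ has at least two edges, we get (P2).
- Otherwise, if $Q$ has one edge $aw$, then $O_i$ contains $a\to w\to v$, which gives (P2).
- If $Q$ has no edge and $Q'$ has one edge $bv$, then $O_i$ contains $w\to v\leftarrow b$, which gives (P1). □

### 2.3 The algorithm

*Proof of Theorem 1.1(a).* Put $p=1/(12\sqrt h)$. At each node $\nu$, propose each edge $e$ of its stage independently with probability $px_{\nu,e}$. Accept a proposed edge if both ends are unblocked. By Lemma 2.3, this is a policy.

Fix a scenario, a step and a vertex. The vertex can be blocked only if all edges of one of its blocking configurations were proposed earlier. By Lemma 2.1, the sum of $x_e$ over configurations (B1) is at most $2$. The sum of $x_ex_f$ over configurations (B2) is at most $4$ per interval, and so at most $4h$. For (B3) it is at most $2h\cdot2$. Hence the vertex is blocked with probability at most

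$$2p+8hp^2\le\tfrac16+\tfrac1{18}=\tfrac29.$$

An edge $e$ is therefore accepted with probability at least $\frac59px_e\ge x_e/(22\sqrt h)$.

To derandomize, let $X_e$ be the proposal indicators. The acceptance indicator of $e$ is at least $X_e(1-\sum_B\prod_{f\in B}X_f)$, where $B$ runs over the blocking configurations of earlier edges at the two ends of $e$. Sum these expressions over all nodes and edges with weights $\pi_\nu c_{\nu,e}$. The result is a multilinear polynomial of degree at most three and of polynomial size, and it bounds the value of the policy from below. The calculation above shows that its expectation is at least $z_{LP}/(22\sqrt h)$. The method of conditional expectations finds an outcome at least this good. □

## 3 The case of linear matroids

Now $E$ is a family of nonzero vectors of $\mathbb F^n$, where $|\mathbb F|=q$. We build $N$ policies simultaneously. If $L_1,\dots,L_N$ are the spans of their current choices, put

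$$\ell(U)=\frac1N\sum_{i=1}^N\dim(L_i\cap U).$$

The family is *$\beta$-sparse* if $\ell(U)\le\beta\dim U$ for every subspace $U$. The main point is that a stage can be served at rate $\rho$ while $\beta$ grows by only $O(\rho\beta)$, apart from a term whose sum over all stages is $O(\rho)$.

### 3.1 A flag of subspaces

In Sections 3.1 and 3.2, fix $x\in P(r)$ and a $\beta$-sparse family with $0<\beta\le1/16$. Put $\lambda=\lfloor1/(8\beta)\rfloor$, so that $1/(12\beta)\le\lambda\le1/(8\beta)$, and assume $N\ge\lambda$.

Make the following independent random choices. A set $J\subseteq[N]$ contains each index with probability $\lambda/N$. A set $R\subseteq E$ contains each $e$ with probability $x_e/8$. An index $i_0$ is uniform in $[N]$. For subspaces $U\subseteq V$, define

$$G(V)=\operatorname{span}(R\cap V)+\sum_{i\in J\cup\{i_0\}}(L_i\cap V),$$

$$\Psi_V(U)=\mathbb E\dim(G(V)\cap U)+\lambda\,\ell(U)-\tfrac12\dim U.$$

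**Definition 3.1.** *A flag $0=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_g=\mathbb F^n$ is good if $\Psi_{V_j}(V_{j-1})\ge\max\Psi_{V_j}-1/32$ for every $j$.*

We use the following result on noncommutative rank [10, 11]. Given linear maps $B_1,\dots,B_u:X\to Y$ over a finite field, one can find in polynomial time a subspace $X'\subseteq X$ maximizing $\dim X'-\dim\sum_iB_iX'$.

**Lemma 3.2.** *A good flag can be found with failure probability at most $\zeta$, in time polynomial in the input size, $N$ and $\log(1/\zeta)$.*

*Proof.* Sparsity and the rank inequalities give

$$\Psi_V(V)\le\Big((\lambda+1)\beta+\tfrac18+\lambda\beta-\tfrac12\Big)\dim V\le-\tfrac1{16}\dim V.$$

Also $\Psi_V(0)=0$. So for $V\ne0$, every subspace within $1/32$ of the maximum is proper. It suffices to find such a subspace and repeat, starting from $V=\mathbb F^n$.

There are at most $q^{n^2}$ subspaces. By Hoeffding's inequality, polynomially many samples of $G(V)$ estimate all values of $\Psi_V$ within $1/64$, except with probability $\zeta/n$. After clearing denominators, the estimate has the form

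$$\sum_i\dim(A_i\cap U)-w\dim U.$$

Here $A_1,A_2,\dots$ is a list of subspaces of $V$, with repetitions. The length of the list and the integer $w$ are polynomially bounded.

To maximize this function, take $X=\bigoplus_iA_i$ and $Y=V^w$. Use all maps that project onto one summand of $X$ and include it in one copy of $V$. The images of a subspace $X'$ sum to $U^w$, where $U$ is the sum of its projections, and $X'\subseteq\bigoplus_i(A_i\cap U)$. Conversely, for any $U$, the images of $\bigoplus_i(A_i\cap U)$ lie in $U^w$. Thus an optimal $X'$ yields an optimal $U$. □

Fix a good flag. For a subspace $A$, write $A^j=((A\cap V_j)+V_{j-1})/V_{j-1}$. Then $\sum_j\dim A^j=\dim A$. For $V_{j-1}\subseteq U\subseteq V_j$, we have

$$\dim(A\cap U)-\dim(A\cap V_{j-1})=\dim(A^j\cap U^j).$$

Comparing $\Psi_{V_j}(U)$ with $\Psi_{V_j}(V_{j-1})$, and using $\frac12+\frac1{32}\le\frac23$, we obtain

$$\mathbb E\dim\big(G(V_j)^j\cap U^j\big)+\frac\lambda N\sum_i\dim(L_i^j\cap U^j)\le\tfrac23\dim U^j.\tag{2}$$

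### 3.2 The status of an element

**Definition 3.3.** *An element $e\in V_j\setminus V_{j-1}$ is safe for $(J,R)$ if*

$$e\notin V_{j-1}+\operatorname{span}\big((R\setminus\{e\})\cap V_j\big)+\sum_{i\in J}(L_i\cap V_j).$$

*We write $\sigma_{i,e}$ for the probability that $e$ is safe, given $i\in J$.*

A safe element lies in no $L_i$ with $i\in J$.

**Lemma 3.4.** *(a) Every $e$ satisfies $\frac1N\sum_i\sigma_{i,e}\ge\frac13$.*

*(b) Let $W$ be a subspace, and let $x'\le x$ be a convex combination of sets that are independent modulo $W$. Put*

$$a_e=\frac{x_e}N\sum_{i:\ e\in L_i+W}\sigma_{i,e}.$$

*Then $\sum_ea_e\le202\,\beta\dim W+\|x-x'\|_1$.*

*Proof.* (a) If $e\in V_j\setminus V_{j-1}$ is not safe for $(J\cup\{i_0\},R)$, then $e\in V_{j-1}+G(V_j)$. By (2) with $U=V_{j-1}+\operatorname{span}(e)$, this has probability at most $2/3$.

(b) Let $\theta_e$ be the fraction of indices $i\in[N]$ with $e\in L_i+W$, and let $n_e$ be the number of these indices in $J$. Let $Z$ count the safe elements $e\in R$ with $n_e\ge1$. We bound $\mathbb EZ$ from both sides.

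The counted elements of $V_j\setminus V_{j-1}$ have images in $\sum_{i\in J}(L_i+W)^j$. Being safe, these images are independent modulo $\sum_{i\in J}L_i^j$. Their number is therefore at most

$$\dim W^j+\sum_{i\in J}\Big[\dim(L_i+W)^j-\dim(L_i^j+W^j)\Big].$$

For fixed $i$, the sum of the bracket over $j$ equals

$$\dim(L_i+W)-\dim L_i-\dim W+\sum_j\dim(L_i^j\cap W^j),$$

which is at most $\sum_j\dim(L_i^j\cap W^j)$. Taking expectations and applying (2) with $U^j=W^j$ gives

$$\mathbb EZ\le\tfrac53\dim W.$$

For the lower bound, share each counted element equally among its $n_e$ indices. Safety of $e$ does not depend on whether $e\in R$, so

$$\mathbb EZ=\sum_e\frac{x_e}8\sum_{i:\ e\in L_i+W}\frac\lambda N\ \mathbb E\Big[\frac{\mathbf 1[e\text{ safe}]}{n_e}\ \Big|\ i\in J\Big].$$

Given $i\in J$, both $\mathbf 1[e\text{ safe}]$ and $1/n_e$ are nonincreasing functions of the remaining independent indicators. By Harris's inequality they are nonnegatively correlated. By Jensen's inequality, the conditional mean of $1/n_e$ is at least $1/(1+\lambda\theta_e)$. Hence

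$$\sum_e\frac{a_e}{1+\lambda\theta_e}\le\frac8\lambda\cdot\frac53\dim W\le160\,\beta\dim W.$$

If $\theta_e\le2\beta$, then $1+\lambda\theta_e\le5/4$. These elements contribute at most $200\beta\dim W$ to $\sum_e a_e$.

Call the other elements heavy. Let $I$ be a set of heavy elements that is independent modulo $W$. Each $e\in I\cap(L_i+W)$ gives a vector of $L_i$ in $e+W$, and these vectors are independent. Thus

$$\sum_{e\in I}\theta_e\le\ell(W+\operatorname{span}I)\le\beta(\dim W+|I|).$$

Since $\beta\le\theta_e/2$ on $I$, it follows that $\sum_{e\in I}\theta_e\le2\beta\dim W$. By convexity, $\sum_{e\text{ heavy}}x'_e\theta_e\le2\beta\dim W$. Finally $a_e\le x_e\theta_e\le x'_e\theta_e+(x_e-x'_e)$, which completes the proof. □

### 3.3 The algorithm

*Proof of Theorem 1.2(a).* Solve the relaxation. Choose a rational $\rho$ between $\ln T/(808T)$ and $\ln T/(404T)$. Divide every stage into $m$ rounds, and number the rounds along a scenario by $\tau=0,\dots,Tm-1$. Put

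$$\beta_\tau=2\rho\,(1+202\rho/m)^\tau\le2\rho\sqrt T<1/16.$$

Start with $N\ge1/\rho$ empty sets at the root, and pass the current sets from each node to its children. In round $\tau$ at node $\nu$, compute a flag for the current spans, the parameter $\beta_\tau$, and the vector $x_\nu$ extended by zeros. If no flag is produced, skip the round. Otherwise, independently for each $i\in[N]$ and using the spans from the start of the round:

1. Pick at most one element, picking $e$ with probability $\rho x_{\nu,e}/m$.
2. Draw a fresh pair $(J,R)$ conditioned on $i\in J$.
3. Add $e$ to the $i$-th set if it is safe.

All $N$ sets remain independent, whether or not the flags are good. We output the policy of a uniformly random index.

Fix a scenario $k$. Adding $e\notin L_i$ increases $\dim(L_i\cap W)$ by one if $e\in L_i+W$, and leaves it unchanged otherwise. Given the past and the flag, the increase of $\ell(W)$ in a round is thus an average of $N$ independent indicators, with mean $(\rho/m)\sum_ea_e$.

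Take $N$ polynomially large and $\zeta=1/(4Tm)$. By Lemma 3.2, Hoeffding's inequality and a union bound, the following two statements hold throughout the scenario with probability at least $1/2$.

- Whenever the family is $\beta_\tau$-sparse in round $\tau$, a good flag is found.
- In every round and for every $W$, the increase of $\ell(W)$ exceeds its conditional mean by at most $\rho/(Tm)$.

On this event, we prove by induction that the family is $\beta_\tau$-sparse at the start of round $\tau$. Fix $W\ne0$. Write $x^k$ as a convex combination of independent sets. From each set, delete at most $\dim W$ elements to make it independent modulo $W$. This gives $x'\le x^k$ with $\|x^k-x'\|_1\le\dim W$. Apply Lemma 3.4(b) in each earlier round, with $x'$ restricted to the stage of that round. Summing,

$$\ell(W)\le\frac{202\rho}m\sum_{\tau'<\tau}\beta_{\tau'}\dim W+\rho\dim W+\rho\le\beta_\tau\dim W.$$

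So each round starts, with probability at least $1/2$, with a sparse family and a good flag. By Lemma 3.4(a), a uniformly random index then adds $e$ with probability at least $\rho x_{\nu,e}/(3m)$. An element is added at most once to each set. Summing over the $m$ rounds of its stage, the output contains $e$ with probability at least $\rho x_{\nu,e}/6$. The expected value is at least $\rho z_{LP}/6$. □

## 4 Random sets with unavoidable collisions

**Definition 4.1.** *A test is a finite set $\Omega$ with a random subset $S$ of fixed size $s\ge2$, which contains every element with the same probability. For $A\subseteq\Omega$ and $b\ge0$, put*

$$\mu(A)=\frac{s|A|}{|\Omega|}=\mathbb E|A\cap S|,\qquad\varphi(A)=\mathbb E\,(|A\cap S|-1)^+,\qquad\psi(b)=\frac{b^2}{4+b}.$$

*The test is colorable if some map $\chi:\Omega\to[s]$ is injective on every possible $S$. It is $\eta$-sound if $\varphi(A)\ge\psi(\mu(A))-\eta$ for all $A$.*

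The function $\psi$ is increasing and convex, and $\psi(b)\le y$ implies $b\le y+2\sqrt y$.

**Lemma 4.2.** *A uniform pair in a set of size $n+1$ is a $(1/n)$-sound test.*

*Proof.* If $A$ has density $a$, then $\varphi(A)=a^2-a(1-a)/n\ge\mu(A)^2/4-1/n$. □

**Lemma 4.3.** *For every fixed $0<\eta\le1/2$ there is an $s\le\eta^{-O(1)}$ such that it is NP-hard to distinguish colorable tests from $\eta$-sound tests with sets of size $s$. The distribution of $S$ is listed explicitly.*

*Proof.* By Petrank [15], there is a $\gamma>0$ for which it is NP-hard to distinguish the following two cases for a graph $\Gamma$: it is 3-colorable, or every 3-coloring leaves at least a fraction $\gamma$ of its edges monochromatic.

Consider the game in which one player receives a uniform edge and the other receives a uniform end of that edge. The first answers with one of the six proper colorings of the edge, and the second with a color. They win if they agree on that end. In the second case above, they win with probability at most $1-\gamma/2$. By Raz's theorem [17], they then win all of $l$ parallel repetitions with probability at most $2^{-\alpha l}$, for an absolute constant $\alpha>0$.

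Put $D=\lceil2/\eta\rceil$, $l=\lceil7\alpha^{-1}\log_2D\rceil$ and $s=6^l$. Let $\Omega$ consist of the triples $(i,f,a)$, where $i\in[D]$, $f$ is an $l$-tuple of edges, and $a$ gives a proper coloring of each edge of $f$ separately. Draw $S$ as follows.

1. Draw an $l$-tuple $u$ of vertices, independently and proportionally to degree.
2. Independently for each $i\in[D]$, draw a tuple $f^i$ by choosing a uniform edge at each coordinate of $u$.
3. Draw a uniform function $g:[3]^l\to[D]$.

Let $S=\{(i,f^i,a):g(a|_u)=i\}$, where $a|_u$ lists the colors given to the coordinates of $u$. Each vector of $[3]^l$ contributes $2^l$ triples, so $|S|=s$. Each $f^i$ is uniform, so all triples are equally likely to lie in $S$. The number of outcomes is polynomial in the size of $\Gamma$.

*Suppose that $\Gamma$ has a proper 3-coloring.* Each proper coloring of an edge arises from it by a unique permutation of the three colors. Assign to $(i,f,a)$ the resulting $l$-tuple of permutations, which takes $6^l$ values. For a triple in $S$, this tuple determines $a|_u$, then $i$, and then $a$. The test is therefore colorable.

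*Suppose that the second case holds.* Fix $A\subseteq\Omega$ and condition on $u,f^1,\dots,f^D$. Put

$$\Lambda_i=\{a:(i,f^i,a)\in A\},\qquad b=\frac1D\sum_i|\Lambda_i|.$$

Then $\mathbb E\,b=\mu(A)$, and

$$\mathbb E_g(|A\cap S|-1)^+=b-1+\Pr\nolimits_g[A\cap S=\emptyset].$$

If the sets $\Lambda_i|_u$ are pairwise disjoint, the last probability is at least $(1-1/D)^{Db}\ge e^{-b}-1/D$. If $b>\ln D$, the lower bound $e^{-b}-1/D$ is negative and holds trivially.

In the remaining event, two lists $\Lambda_i,\Lambda_{i'}$ of size at most $D^2$ have a common restriction to $u$. For fixed $i\ne i'$, this has probability at most $D^42^{-\alpha l}$. Indeed, the first player can answer $f^i$ with a random member of $\Lambda_i$. The second can sample $f^{i'}$ from $u$ and restrict a random member of $\Lambda_{i'}$. So the remaining event has probability at most $D^62^{-\alpha l}\le1/D$.

It follows that $\varphi(A)\ge\mathbb E[b-1+e^{-b}]-2/D$. The inequality $e^{-b}\ge(2-b)/(2+b)$ gives $b-1+e^{-b}\ge b^2/(2+b)\ge\psi(b)$. Jensen's inequality now shows that the test is $\eta$-sound. □

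## 5 Integrality gaps and hardness

### 5.1 The case of forests

Given a test, we define a simple bipartite graph. One side consists of the *points* of $\Omega^T$. A *line in direction $t$* is obtained by fixing all coordinates except the $t$-th. The other side has $s$ *hubs* for each line, and each hub is adjacent to all points of its line. The edges at hubs of direction $t$ form $E_t$.

Let $S_1,\dots,S_T$ be independent outcomes of the test. The set $S_t$ is revealed just after the decision of stage $t$. The last set $S_T$ is used only in the analysis. Put

$$W_t=S_1\times\dots\times S_t\times\Omega^{T-t}.$$

An edge of $E_t$ has weight $1/|W_{t-1}|$ if its point lies in $W_{t-1}$, and weight zero otherwise.

**Lemma 5.1.** *This instance has $z_{LP}\ge T$. If the test is colorable, then $z_{IP}\ge T$. If it is $(1/T)$-sound, then $z_{IP}\le5\sqrt T$.*

*Proof.* Take maps $\chi_t:\Omega\to[s]$ that are injective on $S_t$. At stage $t$, join each point $p\in W_{t-1}$ to hub number $\chi_t(p_t)$ of its line in direction $t$. This earns $1$ per stage.

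By induction, after stage $t$ the chosen edges form a forest in which the points of $W_t$ lie in distinct components. Indeed, stage $t$ attaches each of the distinct components meeting $W_{t-1}$ to one new hub, and no two points of $W_t$ share such a hub.

If the test is colorable, we can use one map $\chi$ throughout, and we obtain a policy. In general, fix a scenario, choose suitable maps $\chi_t$, and shift each by a uniform element modulo $s$. Every edge of positive weight is then used with probability $1/s$. So giving these edges the value $1/s$ is feasible in every scenario. These values depend only on the current node, so $z_{LP}\ge T$.

Now fix a policy and assume soundness. For a hub $v$ of direction $t$, let $A_v\subseteq\Omega$ be the set of $t$-th coordinates of its chosen neighbors. This set is determined by $S_1,\dots,S_{t-1}$.

Restrict the chosen forest to the $s^T$ points of $W_T$ and the hubs whose lines meet $W_T$. A hub $v$ of direction $t$ has degree $|A_v\cap S_t|$ there. Counting edges in a forest gives

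$$\sum_{t=1}^T\ \sum_{v\text{ of direction }t}(|A_v\cap S_t|-1)^+\le s^T,$$

where $v$ runs over these hubs. There are exactly $s^T$ of them in each direction. Let $v_t$ be a uniform one of direction $t$. Given $S_1,\dots,S_{t-1}$, the hub $v_t$ is independent of $S_t$. It is also uniform among the hubs of direction $t$ whose lines lie in $W_{t-1}$, because a uniform element of a later set $S_i$ is uniform in $\Omega$. Therefore

$$\sum_t\mathbb E\,\varphi(A_{v_t})\le1.$$

There are $s|W_{t-1}|/|\Omega|$ hubs of direction $t$ with lines in $W_{t-1}$, so the expected gain of stage $t$ is $\mathbb E\,\mu(A_{v_t})$. If $z$ is the value of the policy, soundness and Jensen's inequality give $\psi(z/T)\le2/T$. Hence $z\le2+2\sqrt{2T}\le5\sqrt T$. □

*Proof of Theorem 1.1(b) and (c).* For (b), use Lemma 4.2 with $n=T$. The number of scenarios is $\binom{T+1}2^{T-1}\le T^{2T}$. For (c), use Lemma 4.3 with $\eta=1/T$. For fixed $T$, the graph and the scenario tree have polynomial size. □

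### 5.2 The case of linear matroids

In the graph above, the damage caused by collisions adds up over the stages. With vectors we can make it multiply.

**Lemma 5.2.** *Fix $T\ge2$, $s\ge2$ and a field. From a test with sets of size $s$, one can construct in polynomial time a $T$-stage instance over that field with $z_{LP}\ge T$. If the test is colorable, then $z_{IP}\ge T$. If it is $\eta$-sound for $\eta=1/(10T^2)$, then $z_{IP}\le\log_2(T^3s^2)+8$.*

*Proof.* **The offered vectors.** Let $d$ be a large integer, depending only on $T$ and $s$. Put $M_{T+1}=d$. For $t=T,\dots,1$, let $M_t$ be the least prime that is at least $dM_{t+1}+M_{t+1}^{d+1}|\Omega|$.

Stage $t$ starts with a list $B_t$ of $M_t$ independent vectors, called *candidates*. The list $B_1$ consists of unit vectors. Write $M=M_{t+1}$. Reorder $B_t$ by a uniform affine permutation modulo $M_t$; at $t=1$, use the identity instead. Then give the following names to the vectors in fixed distinct positions:

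- *heads* $b_{j,i}$, for $j\in[d]$ and $i\in[M]$;
- *tails* $a_{\mathbf h,y,\omega}$, for $\mathbf h\in[M]^d$, $y\in[M]$ and $\omega\in\Omega$.

Take unit vectors $w_{y,\kappa}$, for $y\in[M]$ and $\kappa\in[s]$, in coordinates reserved for stage $t$. The stage offers the vectors

$$g_{\mathbf h,y,\omega,\kappa}=a_{\mathbf h,y,\omega}+\sum_{j=1}^db_{j,h_j}+w_{y,\kappa},$$

each with weight $1/(M^{d+1}|\Omega|)$, the inverse of the number of tails. The set $E_t$ consists of the offers of all nodes of level $t$. An offer has weight zero at the other nodes.

**The next candidates.** After the decision, draw a uniform *line* of tails. That is, draw $j^*,y^*,\omega^*$ and the coordinates $h^*_j$ for $j\ne j^*$. Let $a_i$ be the tail with these data and with $h_{j^*}=i$. For $i\in[M]$, the $i$-th member of $B_{t+1}$ is chosen by the following experiment.

- With probability $1-1/T$, it is $a_i$.
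- With probability $1/T$, it is the *seed* $a_{\mathbf h,i,\omega}-a_{\mathbf h,i,\omega'}$. Here $\mathbf h$ is uniform, and $(\omega,\omega')$ is a uniform pair of distinct members of a fresh test set $S$.

To keep the tree small, we run the $M$ experiments only pairwise independently. Suppose one experiment has $Q$ outcomes, and let $P$ be the least prime that is at least $\max\{M,dQ\}$. Map $\mathbb Z_P$ to the outcomes so that the uniform distribution gives the desired law within total variation $1/d$. Use the value $\xi+i\xi'$ for experiment $i$, where $\xi,\xi'$ are independent and uniform in $\mathbb Z_P$. The instance now has polynomial size. The list $B_{T+1}$ is used only in the analysis.

**Solutions of value $T$.** Take maps $\chi_y:\Omega\to[s]$ such that $\chi_i(\omega)\ne\chi_i(\omega')$ whenever candidate $i$ is a seed with pair $(\omega,\omega')$. Choose $g_{\mathbf h,y,\omega,\chi_y(\omega)}$ for every tail. This earns $1$.

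The chosen vectors are independent, and the heads and the $w_{y,\kappa}$ remain independent modulo their span. In this quotient, a seed equals $w_{i,\chi_i(\omega')}-w_{i,\chi_i(\omega)}$. The seeds are thus nonzero and have disjoint supports. A candidate $a_i$ involves $b_{j^*,i}$, which occurs in no other new candidate. Hence the chosen vectors and $B_{t+1}$ together form an independent set in the span of $B_t$ and the new coordinates.

This shows that $B_{t+1}$ is always independent. By induction, it also shows that the choices of all stages together are independent. A colorable test gives a policy of value $T$. In general, shifting the maps $\chi_y$ at random, as in Lemma 5.1, shows that the value $1/s$ on all offers is feasible for the relaxation.

**A sound test.** Fix a policy, which we may assume chooses only offered vectors. After each stage, add the $s$ vectors

$$\sum_{j\ne j^*}b_{j,h^*_j}+w_{y^*,\kappa},\qquad\kappa\in[s],$$

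to a set called the *core*. The core starts empty and never has more than $sT$ vectors. A vector is *covered* if it lies in the span of the core and the vectors chosen so far. Let $p_t$ be the covered fraction of $B_t$ at the start of stage $t$, so $p_1=0$.

Below, $o(1)$ denotes a quantity whose expected absolute value is $O(d^{-1/2})$, with a constant depending only on $T$ and $s$.

Consider one stage. Condition on the history before the reordering, and write $p=p_t$. Let $f$ be the gain of the stage. Call a tail *used* if at least one of its $s$ offers is chosen, and let $f'$ be the fraction of used tails. The chosen vectors lie in a space of dimension at most the number of used tails plus $sM$. So $f'\le f\le f'+o(1)$.

For $t>1$, two distinct positions receive a uniform pair of distinct candidates. The covered fraction among any $n$ fixed positions therefore has mean $p$ and variance at most $1/n$. For $t=1$ this is trivial. In particular, the covered fraction at the start of the stage is $p+o(1)$ in each of these sets:

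- the tails $a_1,\dots,a_M$ of the line;
- the heads $b_{j^*,1},\dots,b_{j^*,M}$;
- the $d$ heads occurring in the offers of any fixed tail.

Let $u$ be the fraction of indices $i$ for which $a_i$ is used and $b_{j^*,i}$ was covered at the start of the stage. The second estimate gives $u\le p+o(1)$. Given the decision, a uniform point of the random line is a uniform tail, and $j^*$ is independent of that tail. The third estimate therefore gives

$$\mathbb E\,u=p\,\mathbb Ef'+o(1).\tag{3}$$

Every $a_i$ counted by $u$ is covered after the stage. If it was also covered before, then its chosen offer lies in the span of the earlier choices and the enlarged core. Since the policy chooses an independent set, this happens for at most $sT$ indices. So after the stage, the covered fraction of the line is at least $p+u-o(1)$.

For the seeds, put $A_{\mathbf h,y,\kappa}=\{\omega:g_{\mathbf h,y,\omega,\kappa}\text{ is chosen}\}$. The average of $\mu(A_{\mathbf h,y,\kappa})$ is $f$. A seed is covered if both $\omega$ and $\omega'$ lie in $A_{\mathbf h,i,\kappa}$ for some $\kappa$. For a fixed set $A$, both lie in $A$ with probability at least $\varphi(A)/s^2$. By soundness and convexity, the average probability that a seed is covered is at least $(\psi(f)-\eta)/s^2$. If $f\ge1/T$, this is at least $\eta/s^2$, since $\psi(1/T)\ge2\eta$.

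Put $\delta=\eta/(Ts^2)$ and $I=\mathbf 1[f\ge1/T]$. Given the decision and the line, the $M$ experiments are pairwise independent. Hence

$$p_{t+1}\ge(1-1/T)(p+u)+\delta I-o(1).$$

Define $Z=(\min\{u,p\}+\delta I)/(p+\delta)$, which lies in $[0,1]$. Then

$$p_{t+1}+\delta\ge(1-1/T)(p+\delta)(1+Z)-o(1).$$

We have $\min\{u,p\}=u-o(1)$ and $I\ge f'-1/T$. With (3), this gives $\mathbb EZ\ge\mathbb Ef-1/T-o(1)$. Moreover $\log_2(1+Z)\ge Z$, and the logarithm is Lipschitz on $[\delta/2,\infty)$. Therefore

$$\mathbb E\log_2(p_{t+1}+\delta)\ge\log_2(p_t+\delta)+\mathbb Ef-\frac1T+\log_2\Big(1-\frac1T\Big)-o(1).$$

Take expectations and sum over the stages. Since $p_{T+1}\le1$ and $(1-1/T)^T\ge1/4$, the value of the policy is at most $\log_2(1+1/\delta)+3+o(1)$. Choose $d$ so that the last term is at most $1$. As $1/\delta=10T^3s^2$, the stated bound follows. □

*Proof of Theorem 1.2(b) and (c).* For (b), apply Lemma 5.2 to the test of Lemma 4.2 with $n=10T^2$, where $s=2$. For (c), apply it to the tests of Lemma 4.3 with $\eta=1/(10T^2)$. There $s=T^{O(1)}$, so $z_{IP}=O(\log T)$ in the sound case. □

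The statement about the gap does not need a finite field. Lemma 5.2 holds over every field, and every representable matroid is representable over some finite field [16]. Since $C$ is absolute, the worst gap is $\Theta(T/\log T)$ over every field.

## 6 Conclusion

On explicit scenario trees, the integrality gap and the threshold of polynomial approximation have the same order in $T$. This order is $\sqrt T$ for forests. It is $T/\log T$ for matroids represented over a fixed finite field, when randomized algorithms are allowed and NP $\not\subseteq$ BPP.

Three questions remain. First, the leading constants are undetermined, and ours improve on the ratio $T$ only for large $T$. Second, in terms of the number of scenarios alone, Theorem 1.1 places the worst forest gap between $\Omega(\sqrt{\log K/\log\log K})$ and $O(\sqrt{\log K})$. Third, Section 3 relies on intersections of subspaces, so for arbitrary matroids we only know that the worst gap lies between $\Omega(T/\log T)$ and $T$.
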